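\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Orb}{\mathcal{O}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf Formation Control in Three Dimensions: Graph Toughness\\ and Genericity of Equivariant Morse Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which connected graphs the potential of a reciprocal multi-agent system in $\R^3$, with monotone interaction laws, is generically an equivariant Morse function. We give a sufficient condition and a necessary condition that agree up to a constant factor. If deleting $s$ vertices never leaves more than $1+s/6$ components, then genericity holds, even among the laws that vanish at a prescribed generic target formation. The constant $6$ is best possible. If deleting some $s\ge2$ vertices leaves more than $3s-4$ components, then an open set of laws has a continuum of critical orbits. For two families we obtain exact criteria. The sufficient condition is also necessary for body-bar graphs. For $3$-trees, the spatial analogues of triangulated Laman graphs, genericity holds if and only if deleting $s\ge2$ vertices never leaves more than $2s-3$ components. The sufficient condition extends to all higher dimensions with an asymptotically optimal constant.
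\end{abstract}

\section{Introduction}
This paper is about the equilibria of reciprocal multi-agent (RMA) systems in three or more dimensions. We relate their generic finiteness and nondegeneracy to the number of pieces into which the interaction graph falls when agents are removed.

We first recall the model. Let $G=(V,E)$ be a connected simple graph with $N\ge2$ vertices. Agent $i$ has position $x_i\in\R^d$. Each edge $e=ij$ has length $r_e=|x_i-x_j|$ and carries an interaction law $f_e$. The agents obey
\begin{equation}\label{MODEL}
\dot x_i=\sum_{j:\,ij\in E}f_{ij}(r_{ij})(x_j-x_i).
\end{equation}
This is the gradient descent of
\begin{equation}
\Phi=\sum_{e\in E}\int_1^{r_e}rf_e(r)\,dr .
\end{equation}
Since $\Phi$ is invariant under rigid motions, equilibria come in orbits. One calls $\Phi$ an equivariant Morse function if these orbits are finite in number and nondegenerate.

Rigidity of $G$ settles the behavior of \eqref{MODEL} near a generic target formation \cite{KBF,TZS}. Global arguments must also deal with all the other equilibria. The Morse property is the hypothesis under which they are counted \cite{HA,AH}, and under which almost global convergence is derived in \cite{CBB}. Chen \cite{Chen} asked whether this hypothesis holds for generic laws, and proved that it does for triangulated Laman graphs. The question is raised for arbitrary rigid graphs in \cite[Remark 1]{CBB}. Both papers work in the plane. Their method splits an equilibrium into collinear equilibria, which is impossible in space, where a collinear triangle is a hinge that can carry load.

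We take up the question in space. Write $c(H)$ for the number of components of a graph $H$. For $d=3$ we prove the following.
\begin{itemize}
\item Genericity holds if $c(G-S)\le1+|S|/6$ for all $S\subsetneq V$. No smaller number can replace $6$.
\item Genericity fails if $c(G-S)>3|S|-4$ for some $S$ with $|S|\ge2$. In particular, no degree of connectivity guarantees it.
\item For a $3$-tree, genericity holds exactly when $c(G-S)\le2|S|-3$ for all $S$ with $|S|\ge2$.
\end{itemize}
These are conditions on toughness, in the sense of Chv\'atal \cite{Chv}. The last one shows that the direct spatial analogue of Chen's theorem is false, already for seven agents. In the positive results one may fix a generic target formation and smooth laws vanishing there, and perturb only the gains. We do not obtain an exact criterion for every graph, and we make no claim that stable equilibria are target formations.

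The main tool is a lower bound on the rank of the rigidity matrix at \emph{every} configuration, in terms of the transcendence degree of its coordinates. At generic configurations, high connectivity is known to imply rigidity, by Lov\'asz and Yemini \cite{LY} in the plane and by Vill\'anyi \cite{Vil} in all dimensions. We borrow from \cite{Vil} the idea of applying the edge-splitting argument \cite{TW} to a graph closed under implied edges. The use of generic points and kernels of stress matrices is familiar from global rigidity \cite{GHT}. Our continua of equilibria are closing conditions for linkages; critical manifolds of a similar kind occur for magnetic operators on graphs \cite{AG}.

The paper is organized as follows. Section II describes the interaction laws, and Section III states the main theorems. Section IV proves the rank inequality, and Section V derives nondegeneracy from it. Section VI treats $3$-trees. Section VII constructs persistent continua of critical orbits. Section VIII assembles the proofs. A lemma on graphs of bounded degree is proved in the appendix.

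\section{Monotone interaction laws}
We use the laws of \cite{Chen,CBB}. For $f\in C^1(\R_+,\R)$ put $\tilde f(r)=rf(r)$. Let $\F$ consist of the functions such that
\begin{itemize}
\item[C1.] $\tilde f'>0$ everywhere, and $\tilde f$ has a zero;
\item[C2.] $\int_0^1\tilde f(r)\,dr=-\infty$.
\end{itemize}
A basic neighborhood of $f$ in the Whitney $C^1$-topology consists of the $g$ with $|g-f|+|g'-f'|<\epsilon$, where $\epsilon$ is a positive continuous function. The set $\F$ is open in this topology. An \emph{ensemble} $f=(f_e)$ is a point of the product $\F^E$. The configuration space is
\[
P_d=\{p=(x_i)\in\R^{dN}:\ x_i\ne x_j\text{ for all }ij\in E\}.
\]
We need a locally uniform version of the compactness of the set of equilibria; compare \cite{Swarm}.

\begin{lem}\label{compact}
Each $f\in\F^E$ has a neighborhood $U$ such that the edge lengths of all equilibria of all $g\in U$ lie in one compact interval $[r_-,r_+]\subset\R_+$.
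\end{lem}

\begin{proof}
Choose $U$ and $\rho$ so that, for $g\in U$, we have $|\tilde g_e-\tilde f_e|<1$ and the zero of $g_e$ is less than $\rho$. Take an equilibrium and a hyperplane, with unit normal $\nu$, that contains no agent. Summing \eqref{MODEL} over one side gives
\begin{equation}\label{cut}
\sum_{ij\text{ crossing}}\tilde g_{ij}(r_{ij})\frac{|\langle\nu,x_i-x_j\rangle|}{r_{ij}}=0 .
\end{equation}
If the projections of the agents on $\nu$ had a gap wider than $\rho$, a hyperplane in that gap would give a nonempty sum of positive terms. So all lengths are at most $r_+=N\rho$. Each term of \eqref{cut} is then at most $M=1+\max_e\tilde f_e(r_+)$. A hyperplane that cuts $e$ orthogonally gives $\tilde g_e(r_e)\ge-|E|M$. Since $\tilde f_e(r)\to-\infty$ as $r\to0$, this bounds $r_e$ from below.
\end{proof}

\section{Definitions and the main theorems}
\noindent{\it 1. Two families of graphs.} A \emph{$3$-tree} is built from a triangle by repeatedly joining a new vertex to the three vertices of an existing triangle. A \emph{body-bar graph} consists of disjoint cliques of at least $d$ vertices each, called bodies, and of pairwise disjoint edges between bodies, called bars.
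\vspace{3pt}

\noindent{\it 2. Equivariant Morse functions.} Let $\Orb_p$ be the orbit of $p$ under $SE(d)$, and let $H_p$ be the Hessian of $\Phi$. At an equilibrium, $T_p\Orb_p\subset\ker H_p$. The critical orbit is \emph{nondegenerate} if equality holds. We call $G$ \emph{generically Morse} in $\R^d$ if $\Phi$ is an equivariant Morse function for an open dense set of ensembles.

\begin{lem}\label{open}
If all critical orbits of $f\in\F^E$ are nondegenerate, then there are finitely many. Such ensembles form an open set.
\end{lem}

\begin{proof}
By Lemma \ref{compact}, the equilibria form a compact set modulo translations. Suppose that other critical orbits accumulate at $\Orb_p$. Choose points $p^n\to p$ on them so that $p$ is a nearest point of $\Orb_p$ to $p^n$. A limit of $(p^n-p)/|p^n-p|$ is then normal to $\Orb_p$ and lies in $\ker H_p$, a contradiction.

If openness fails at $f$, there are $g^n\in U$ that tend to $f$ in $C^1[r_-,r_+]$ and have degenerate equilibria $p^n$. We may assume that $p^n$ tends to an equilibrium $p$ of $f$. The Hessians converge, so for large $n$
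\[
\dim\ker H_{p^n}\le\dim\ker H_p=\dim\Orb_p\le\dim\Orb_{p^n}.
\]
This contradicts degeneracy.
\end{proof}

\noindent{\it 3. Generic target distances.} A configuration is \emph{generic} if its coordinates are algebraically independent over $\Q$. We call $\bar r\in\R_+^E$ a \emph{generic target} if it is the vector of edge lengths of a generic configuration in $\R^d$, or if its entries are algebraically independent. Let $\F_{\bar r}$ be the set of ensembles with $f_e(\bar r_e)=0$ for all $e$. The first alternative is the one relevant to control: when $G$ has redundant edges, an unconstrained perturbation of the laws usually makes the target distances unrealizable.
\vspace{3pt}

Put $t_d=\binom{d+1}{2}=\dim SE(d)$, and
\[
T_3=6,\qquad T_d=t_d+\lfloor d/2\rfloor\quad(d\ne3).
\]
The sequence $T_d$ is increasing.

\begin{theorem}\label{MAIN}
Let $d\ge3$, and suppose that
\begin{equation}\label{tough}
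c(G-S)\le1+|S|/T_d\quad\text{for all }S\subsetneq V.
\end{equation}
Then the following hold.
\begin{itemize}
\item[a)] $G$ is generically Morse in $\R^d$.
\item[b)] For every generic target $\bar r$, the potential is an equivariant Morse function on an open dense subset of $\F_{\bar r}$.
\item[c)] For every generic target $\bar r$ and every $C^\infty$ ensemble $h\in\F_{\bar r}$, the potential of $(s_eh_e)$ is an equivariant Morse function for almost all gains $s\in\R_+^E$.
\end{itemize}
Statement a) becomes false if $T_d$ is replaced by any positive number less than $t_d$. In particular, $T_3=6$ is optimal.
\end{theorem}

\begin{theorem}\label{NEC}
Let $d=3$. Suppose that some $S\subsetneq V$ with $|S|\ge2$ satisfies
\begin{equation}\label{weak}
c(G-S)>2|S|-4+c(G[S]),
\end{equation}
where $G[S]$ is the induced subgraph. Then there is a nonempty open set of ensembles, each of which has a continuum of critical orbits.
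\end{theorem}

\begin{theorem}\label{EXACT}
Let $d=3$.
\begin{itemize}
\item[1)] A $3$-tree is generically Morse if and only if $c(G-S)\le2|S|-3$ for all $S\subsetneq V$ with $|S|\ge2$. In that case b) and c) of Theorem \ref{MAIN} hold as well.
\item[2)] A body-bar graph is generically Morse if and only if it satisfies \eqref{tough}.
\end{itemize}
\end{theorem}

\noindent{\it 4. Examples in $\R^3$.} Suppose that $G$ is $6k$-connected and that no vertex has $k+1$ pairwise nonadjacent neighbors. If $S$ disconnects $G$, each component has at least $6k$ neighbors in $S$, and each vertex of $S$ meets at most $k$ components. So $|S|\ge6\,c(G-S)$, as in \cite{MS}. Thus Theorem \ref{MAIN} covers all $12$-connected line graphs. It also covers all $72$-connected proximity graphs, in which points of $\R^3$ are adjacent when they lie within a fixed range, because the kissing number gives $k=12$. By \cite{Gu}, it covers every connected $k$-regular graph whose other adjacency eigenvalues have modulus at most $k/7$.

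In the other direction, join $2k-2$ new vertices to every vertex of $K_k$. This graph is $k$-connected, and Theorem \ref{NEC} applies to it. For $k=3$ it is a $3$-tree on seven vertices.

\section{The rank inequality}
Let $\ell:\R^{dN}\to\R^E$ have components $\ell_e=r_e^2/2$. Its Jacobian is the \emph{rigidity matrix} $R(G,p)$, also written $R(p)$. For any two vertices $a,b$, let $R_{ab}$ be the gradient of $|x_a-x_b|^2/2$, as a row vector. Write $\td$ for transcendence degree over $\Q$, and put
\[
\Delta(G,p)=\td(p)-\rank R(G,p).
\]
We say that $G$ satisfies the \emph{rank inequality} in dimension $d$ if $\Delta(G,p)\le t_d$ for all $p\in P_d$. At generic $p$, with $N\ge d$, this is rigidity. In general, it says that each extra infinitesimal motion costs at least one algebraic condition on $p$.

In this section, graphs may be disconnected and points may coincide. For a nonempty graph define
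\[
\beta(G)=\max_{S\subsetneq V}\big[t_d+T_d(c(G-S)-1)-|S|\big].
\]
Condition \eqref{tough} says that $\beta(G)=t_d$.

\begin{lem}\label{degree}
If all degrees of $G$ are at most $d$, then $dN-|E|\le\beta(G)$.
\end{lem}

The proof is in the appendix. We now reduce the general case to this one.

\begin{theorem}\label{RANK}
For every $d\ge1$, every nonempty graph $G$, and every $p\in\R^{dN}$, we have $\Delta(G,p)\le\beta(G)$.
\end{theorem}

\begin{proof}
Take a counterexample with the fewest vertices, then the most edges, then the largest $\td(p)$. Since $d\le t_d$, it has $N\ge2$.

For a vertex $v$, let $\mathbb K_v$ be the field generated by the coordinates of all other vertices. Let $\delta_v$ be the transcendence degree of $x_v$ over $\mathbb K_v$. Let $A_v$ be the affine hull of the neighbors of $v$, with dimension $-1$ if there are none. Let $\rho_v$ be the dimension of the span of the vectors $x_u-x_v$ with $uv\in E$. Finally, put
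\[
\gamma_v=\rank R(G,p)-\rank R(G-v,p).
\]
The columns of $v$ show that $\gamma_v\ge\rho_v$. Also,
\[
\Delta(G,p)=\Delta(G-v,p)+\delta_v-\gamma_v .
\]

{\it Step 1. If $ab\notin E$, then $R_{ab}$ is not in the row space of $R(G,p)$.} Otherwise adding $ab$ preserves $\Delta$ and does not increase $\beta$, which gives a counterexample with more edges.

{\it Step 2. We have $\gamma_v\le\delta_v$, strictly if the neighbors of $v$ form a clique.} Putting $v$ into $S$ shows that $\beta(G)\ge\beta(G-v)-1$. If the neighbors form a clique, then restoring $v$ merges no components, so $\beta(G)\ge\beta(G-v)$. Both claims now follow from $\Delta(G-v,p)\le\beta(G-v)$ and $\Delta(G,p)>\beta(G)$.

{\it Step 3. We have $x_v\notin A_v$.} Suppose that $x_v\in A_v$. Since $A_v$ is defined over $\mathbb K_v$,
\[
\delta_v\le\dim A_v=\rho_v\le\gamma_v\le\delta_v ,
\]
so equality holds throughout. By Step 2, $v$ has nonadjacent neighbors $a,b$. Moreover, the affine coordinates of $x_v$ in $A_v$, with respect to a frame of neighbors, are algebraically independent over $\mathbb K_v$. Hence moving $x_v$ within $A_v$ cannot raise the rank.

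Move $x_v$ to $(x_a+x_b)/2$. There $R_{va}+R_{vb}=R_{ab}/2$. So the new row space contains $R_{ab}$ and the rows of $G-v$. These vanish in the columns of $v$, and by Step 1 they span a space of dimension $\rank R(G-v,p)+1$. The projection of the new row space to the columns of $v$ has dimension $\dim A_v=\delta_v$. Thus $\gamma_v\ge\delta_v+1$, contrary to Step 2.

{\it Step 4. The rows of $R(G,p)$ are independent.} By Steps 2 and 3, $\dim A_v=\rho_v-1<\delta_v$. Let $u$ be a neighbor of $v$ with $\delta_u\ge\delta_v$. Then $x_u$ is not in the affine hull of the other neighbors of $v$, since that would give $\delta_u\le\dim A_v$. Together with Step 3, this shows that the vectors
\begin{equation}\label{indep}
x_u-x_v\qquad(uv\in E,\ \delta_u\ge\delta_v)
\end{equation}
are linearly independent. Order the vertices by nonincreasing $\delta_v$. The edges from each vertex to earlier ones have independent directions, so $\rank R(G,p)=|E|$ by block triangularity.

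It follows that a generic configuration also gives a counterexample. By our choice, $p$ is generic. All $\delta_v$ then equal $d$, and \eqref{indep} shows that all degrees are at most $d$. Now $\Delta(G,p)=dN-|E|\le\beta(G)$ by Lemma \ref{degree}, a contradiction.
\end{proof}

\section{The Hessian matrix at an equilibrium}
For $\omega\in\R^E$, let $L(\omega)$ be the Laplacian of $G$ with weights $\omega$. Let $\Omega(\omega)$ act on $\R^{dN}$ as $L(\omega)$ in each coordinate. With $\omega_e=f_e(r_e)$ and $D=\mathrm{diag}(f_e'(r_e)/r_e)$, we have
\begin{equation}
\nabla\Phi=R^T\omega=\Omega p,\qquad H_p=\Omega+R^TDR .
\end{equation}
A subscript on $R$ or $D$ will select a set of edges.

We use three standard facts about semialgebraic sets defined over the real algebraic numbers \cite{BCR}. Such a set is a finite disjoint union of smooth manifolds of the same kind. Its dimension is the largest transcendence degree of its points. The critical values of a smooth semialgebraic map into $\R^n$, defined over the same field, form such a set of dimension less than $n$.

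\begin{prop}\label{HESS}
Let $G$ be connected. Suppose that it satisfies the rank inequality in dimension $d$ and in every dimension $j$ with $2\le j\le d-2$. Let $\bar r$ be a generic target. Let $g_e,h_e$ be $C^\infty$ functions that vanish at $\bar r_e$, where $h_e$ has no other zero. Then, for almost every $s\in\R^E$ such that $f=(g_e+s_eh_e)$ lies in $\F^E$, all critical orbits of $f$ are nondegenerate.
\end{prop}

\begin{proof}
The rank inequality also holds in dimension $1$, where $\rank R=N-1$ on $P_1$.

{\it Step 1. A dimension bound.} Fix a partition $E=E_0\cup E_1$, and write $R_0,R_1,D_0,D_1$ for the corresponding blocks. Choose $B\subset E_0$ so that $\bar r_B$ is a transcendence basis for $\bar r_{E_0}$. Then
\begin{equation}\label{R0}
\rank R_0(p)\le|B|
\end{equation}
for every configuration in dimension at most $d$. Indeed, either $B=E_0$, or $\bar r$ comes from a generic configuration. In the latter case $|B|$ is the maximal rank of $R_0$, by the Jacobian criterion for algebraic independence.

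Regard $\R^{E_1}$ as a subspace of $\R^E$. Partition it into finitely many smooth semialgebraic manifolds $\Sigma$, defined over the real algebraic numbers, on each of which $\dim\ker L(\omega)$ is a constant $k+1$. Put
\[
Y_j=\{(p,\omega)\in P_j\times\Sigma:\ \Omega(\omega)p=0\}.
\]
If nonempty, this is an open subset of a vector bundle over $\Sigma$, of dimension $\dim\Sigma+j(k+1)$. At any of its points $R_1(p)^T\omega=0$, so
\[
\td(p,\omega)\le\td(p)+|E_1|-\rank R_1(p).
\]
If the rank inequality holds in dimension $j\le d$ and $Y_j\ne\varnothing$, then \eqref{R0} gives
\begin{equation}\label{dim}
\dim\Sigma+j(k+1)\le t_j+|B|+|E_1| .
\end{equation}

{\it Step 2. Choice of $s$.} The point $(\bar r_e^2/2)_{e\in B}$ has algebraically independent coordinates, so it is a regular value of $\ell_B$ on $Y_d$. Consider the open part of its fiber where $r_e\ne\bar r_e$ for all $e\in E_1$. On this manifold, take the smooth map with components
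\[
\frac{\omega_e-g_e(r_e)}{h_e(r_e)},\qquad e\in E_1 .
\]
By Sard's theorem, for almost every $s$ the vector $s_{E_1}$ is a regular value for all the finitely many choices of $E_0$ and $\Sigma$. Fix such an $s$ with $f\in\F^E$.

Let $p$ be an equilibrium, let $\omega_e=f_e(r_e)$, and let $E_0=\{e:r_e=\bar r_e\}$. Then $(p,\omega)$ lies in one of the sets $Y_d$. The two regularity conditions together say that
\[
\Lambda(u,\eta)=(R_Bu,\ \eta-D_1R_1u)
\]
maps $T_{(p,\omega)}Y_d$ onto $\R^B\times\R^{E_1}$. In particular $\rank R_B=|B|$, so $\ker R_B=\ker R_0$ by \eqref{R0}.

{\it Step 3. The kernel of $H_p$.} Let $H_pv=0$. Choose a tangent vector with $\Lambda(u,\eta)=(R_Bv,-R_1v)$. Then $R_0u=R_0v$, and tangency gives $\Omega u=-R_1^T\eta$. Therefore
\begin{align*}
0=u^TH_pv&=(D_1R_1u-\eta)^TR_1v+(R_0u)^TD_0R_0v\\
&=|R_1v|^2+(R_0v)^TD_0R_0v .
\end{align*}
By C1, $D_0$ is positive definite. So $Rv=0$, and
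\begin{equation}\label{ker}
\ker H_p=\ker R\cap\ker\Omega .
\end{equation}
For $v$ in this space, $(v,0)$ is tangent to $Y_d$ and lies in $\ker\Lambda$. Hence $\dim\ker H_p\le\dim Y_d-|B|-|E_1|$. Whenever \eqref{dim} is available for $j$, we obtain
\[
\dim\ker H_p\le\psi(j):=t_j+(d-j)(k+1).
\]

{\it Step 4. Comparison with the orbit.} Let $a\ge1$ be the dimension of the affine hull of $p$, and let $k'=\min(k,d)$. The constants and the coordinates of $p$ lie in $\ker L(\omega)$, so $a\le k'$. Also $Y_j\ne\varnothing$ for $j\ge a$. Note that $\psi(j)-\psi(j+1)=k-j$. Taking $j=k$ if $k\le d-2$, and $j=d$ otherwise, we get $\dim\ker H_p\le\psi(k')$.

We may assume that $p$ lies in $\R^a\times\{0\}$. By \eqref{ker}, $\ker H_p$ contains the rigid motions of $\R^a$. It also contains all velocities normal to $\R^a$ whose coordinates lie in $\ker L(\omega)$. Thus $\dim\ker H_p\ge\psi(a)$. Since $\psi$ is strictly decreasing up to $k$, we conclude that $a=k'$ and $\dim\ker H_p=\psi(a)$. Both for $a=k$ and for $a=d$, this equals
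\[
t_a+(d-a)(a+1)=\dim\Orb_p .
\]
So the orbit is nondegenerate.
\end{proof}

\section{The rank inequality for $3$-trees}
Let $G$ be a $3$-tree and $d=3$. We call its $3$-cliques triangles and its $4$-cliques tetrahedra. Each step of the construction creates one tetrahedron and three triangles, so their incidence graph is a tree.

Let $F$ be a sub-$3$-tree with $|F|$ vertices, possibly a single triangle. A \emph{flap} of $F$ is a tetrahedron of $G$, not in $F$, that has a face in $F$. This face is its \emph{base}, and the fourth vertex is its \emph{apex}. We use two standard consequences of the tree structure. First, $G$ can be built starting from $F$. Second, the flaps correspond bijectively, through their apexes, to the components of $G-V(F)$.

We call $F$ \emph{light} if it has at most $2|F|-3$ flaps.

Suppose that $F$ is placed on a line, with adjacent vertices distinct. Its affine dependencies are the $\lambda\in\R^{V(F)}$ with $\sum\lambda(v)=0$ and $\sum\lambda(v)x_v=0$. They form a space of dimension $n=|F|-2$. Each triangle $\tau$ supports a dependency $\lambda_\tau$, unique up to scale and nonzero at all three vertices. To each flap we assign the dependency of its base.

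\begin{lem}\label{flaps}
Suppose that all proper sub-$3$-trees of $F$ are light. Then any set of at most $2n$ flaps of $F$ splits into two sets, each with linearly independent dependencies.
\end{lem}

\begin{proof}
By the Rado--Horn theorem \cite{Horn}, a finite family of vectors splits into two independent families if every subfamily $J$, with span $W$, has $|J|\le2\dim W$. Here this is clear if $\dim W=n$, so let $\dim W<n$.

Mark each triangle $\tau$ of $F$ with $\lambda_\tau\in W$. The dependencies of a collinear tetrahedron are spanned by those of any two faces. So each tetrahedron of $F$ has zero, one or four marked faces. The marked triangles therefore fall into maximal fully marked sub-$3$-trees $F_1,\dots,F_m$. We claim that
\begin{equation}\label{sumF}
\sum_{i}(|F_i|-2)\le\dim W .
\end{equation}
To see this, build $F$ one vertex at a time, keeping the marks. Compare the left side with the dimension spanned by the marked triangles present so far. The two agree at the initial triangle. A new vertex $v$ raises the left side by at most one, and only if it creates a marked triangle. That triangle's dependency is nonzero at $v$, so the dimension rises too.

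By \eqref{sumF}, each $F_i$ is proper. So it is light, and one of its flaps lies in $F$. Hence at most $2(|F_i|-2)$ flaps of $F$ have their base in $F_i$. Summing gives $|J|\le2\dim W$.
\end{proof}

\begin{prop}\label{TREE}
If all sub-$3$-trees of $G$ are light, then $G$ satisfies the rank inequality in dimension $3$.
\end{prop}

\begin{proof}
Let $p\in P_3$. If all triangles are collinear, so is $p$. Then $\td(p)\le N+4$ and $\rank R=N-1$, as required.

Otherwise start from a noncollinear triangle, for which $\Delta\le6$. We enlarge it in stages without increasing $\Delta$. After each stage, all flaps of the current sub-$3$-tree $G'$ will have noncollinear bases.

Take a flap $\sigma$ of $G'$. It has at most one collinear face, since two would force all four points onto a line.

{\it Case 1. No face of $\sigma$ is collinear.} Add its apex. If the apex lies in the plane of the base, then $\td$ rises by at most $2$ and the rank by at least $2$. Otherwise the same holds with $3$.

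{\it Case 2. A face $\tau$ of $\sigma$ is collinear.} This face has two vertices $a,b$ in $G'$. Let $F$ be the maximal collinear sub-$3$-tree containing $\tau$, and put $n=|F|-2$. One flap of $F$ is $\sigma$. Let the others have apexes $w_1,\dots,w_m$ and dependencies $\lambda_1,\dots,\lambda_m$. Then $m\le2n$, and by maximality these apexes lie off the line of $F$.

Add $F$ and all its flaps. The new vertices are the $w_i$ and the $n$ vertices of $F$ other than $a,b$. All new collinear triangles lie in $F$, so the condition on flaps is preserved.

Let $\mathbb K$ be generated by the coordinates of $G'$ and $F$. The $\lambda_i$ can be taken over $\mathbb K$. Choose a basis $e_1,e_2$ of the plane normal to the line, defined over $\mathbb K$, so that the normal component of each $x_{w_i}-x_a$ is a multiple of some
\[
\nu_i=e_1+\zeta_ie_2 .
\]
Let $(\zeta_i)_{i\in J}$ be a transcendence basis of the $\zeta_i$ over $\mathbb K$. Each new point of $F$ needs one parameter. Each $w_i$ needs two besides $\zeta_i$. So $\td$ rises by at most
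\begin{equation}\label{rise}
n+2m+|J| .
\end{equation}

The tensors $\lambda_i\otimes\nu_i$, $i\in J$, are linearly independent. Indeed, by Lemma \ref{flaps} they become independent when the $\zeta_i$ are replaced by $0$ on one part of $J$ and by $1$ on the other. So some maximal minor is a nonzero polynomial over $\mathbb K$.

Now let $u$ be in the kernel of the enlarged rigidity matrix, with $u=0$ on $G'$. The edges of $F$ force $u$ to be normal to the line on $F$. This leaves $2n$ unknowns there. Combining the three edge equations at $w_i$ with coefficients $\lambda_i$ gives
\[
\sum_v\lambda_i(v)\langle\nu_i,u_v\rangle=0 .
\]
For $i\in J$ these equations are independent, because a dependency is determined by its values off $\{a,b\}$. Given $u$ on $F$, each $u_{w_i}$ has at most one free parameter. So the vectors $u$ form a space of dimension at most $2n-|J|+m$.

There are $3(n+m)$ new columns, and the old rows vanish on them. Hence the rank rises by at least \eqref{rise}.
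\end{proof}

\section{Persistent continua of critical orbits}
We now turn to the negative results. The next lemma produces open sets of ensembles with prescribed behavior.

\begin{lem}\label{persist}
Let $Q\subset\R^{dN}$ be a linear subspace. Suppose that $\ell|_Q$ has constant rank near $p\in Q\cap P_d$, and that $R(p)^T\omega\perp Q$. Given a neighborhood of $(p,\omega)$, there is a nonempty open set of ensembles $f$ for which $\Phi|_Q$ has a local minimum $p'$ with $(p',(f_e(r_e(p')))_e)$ in that neighborhood.
\end{lem}

\begin{proof}
Near $p$, the map $\ell|_Q$ is a submersion onto a manifold $M\subset\R^E$, and $\omega$ is normal to $M$ at $\ell(p)$. For $K>\max_e|\omega_e|$, the laws
\[
f_e(r)=\omega_e+K\big(1-r_e(p)^2/r^2\big)
\]
lie in $\F$. Write $\Phi=\Psi\circ\ell$. At $\ell(p)$, the function $\Psi$ has gradient $\omega$ and Hessian $\mathrm{diag}(2K/r_e(p)^2)$. For large $K$, this point is a strict local minimum of $\Psi|_M$. All sufficiently close ensembles have a local minimum on $M$ nearby. Lift it to $Q$ by a local section of the submersion.
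\end{proof}

Call a graph with $N\ge d$ \emph{flexible} if $\dim\ker R(p)>t_d$ at generic $p$. Apply the lemma there, with $Q=\R^{dN}$ and $\omega=0$. Near $p'$, the fiber of $\ell$ is a manifold of local minima of dimension greater than $t_d$. Hence
\begin{equation}\label{flex}
\text{a flexible graph is not generically Morse.}
\end{equation}

We now prove Theorem \ref{NEC}. We place $S$ on a line and let components of $G-S$ turn about it.
\vspace{3pt}

\noindent{\it Step 1. The components.} Since $G$ is connected, we can make $G[S]$ connected by adding at most $c(G[S])-1$ components of $G-S$. Let $C_1,\dots,C_b$ be the remaining components. By \eqref{weak}, $b\ge2|S|-2$.
\vspace{3pt}

\noindent{\it Step 2. States and loads.} Write $x_v=(\xi_v,z_v)\in\R\times\mathbb C$, and call $\{z=0\}$ the axis. Place $S$ at distinct points of the axis, and the $C_j$ off the axis, with adjacent vertices distinct. Let $M_j$ be the submatrix of the rigidity matrix formed by the edges meeting $C_j$ and the columns of $C_j$.

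A \emph{state} is such a placement at which every $M_j$ has the largest rank possible for these placements, together with weights $\omega^j\in\ker M_j^T$. States exist. In a state, all agents of $C_j$ are in equilibrium under the weights $\omega^j$. The transverse force of $C_j$ on $S$ is its \emph{load} $\mu_j\in\mathbb C^S$, given by
\[
\mu_j(u)=\sum_{v\in C_j,\ uv\in E}\omega^j_{uv}z_v .
\]
Rotating $C_j$ about the axis by $\theta$ gives another state, and multiplies $\mu_j$ by $e^{\mathrm i\theta}$.

Let $L_j$ be the Laplacian of $\omega^j$ on $S\cup C_j$. Both $L_j\xi$ and $L_jz$ vanish on $C_j$, while on $S$ we have $z=0$ and $L_jz=-\mu_j$. Hence $\mathbf 1^TL_jz=0$ and $\xi^TL_jz=(L_j\xi)^Tz=0$. That is,
\[
\sum_{u\in S}\mu_j(u)=\sum_{u\in S}\xi_u\mu_j(u)=0 .
\]
So the loads lie in a space of real dimension $2|S|-4\le b-2$.
\vspace{3pt}

\noindent{\it Step 3. A balanced subfamily.} Choose a state that maximizes the sum of the real ranks of all subfamilies of loads. By lower semicontinuity, each of these ranks is constant on nearby states.

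Let $J$ be a minimal index set such that the real linear relations among $(\mu_j)_{j\in J}$ form a space of dimension at least two. This dimension is exactly two, and every $j\in J$ occurs in some relation. So some relation has no zero coefficient. Rescaling the $\omega^j$, which preserves maximality, we may assume that
\begin{equation}\label{balance}
\sum_{j\in J}\mu_j=0 .
\end{equation}
Let $W$ be the real span of these loads. For $j\in J$, the loads indexed by $J\setminus\{j\}$ already span $W$. A small rotation of $C_j$ does not change the rank, so $e^{\mathrm i\theta}\mu_j\in W$ for small $\theta$. Thus $W$ is a complex subspace. The same argument applies to the corresponding span $W'$ at every nearby state, and $\dim W'=\dim W$.
\vspace{3pt}

\noindent{\it Step 4. The laws.} Let $G_0$ be obtained from $G$ by deleting the $C_j$ with $j\in J$. It is connected by Step 1. Let $Q$ be the space of configurations with $G_0$ on the axis. Define $p\in Q$ by keeping $S$ and the $C_j$, $j\in J$, as in our state, and putting all other vertices at further distinct points of the axis.

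Near $p$, the derivative of $\ell|_Q$ has a kernel of constant dimension $1+\sum_{j\in J}\dim\ker M_j$. The axial forces that these $C_j$ exert on $S$ sum to zero, so they can be cancelled by weights on a spanning tree of $G_0$. Give the other edges of $G_0$ weight zero. Together with the $\omega^j$, $j\in J$, this defines $\omega$ with $R(p)^T\omega\perp Q$.

By Lemma \ref{persist}, every ensemble in some nonempty open set has a critical point $p'$ of $\Phi|_Q$, with positions and weights as close to $(p,\omega)$ as we wish. These data extend to a state near the chosen one. Indeed, for $j\notin J$ we keep the positions of $C_j$ from that state and adjust $\omega^j$ slightly, which is possible because $M_j$ has locally constant rank. Let $\mu_j'$ be the new loads.
\vspace{3pt}

\noindent{\it Step 5. The continuum.} In $p'$, rotate each $C_j$, $j\in J$, by an angle $\theta_j$. All edge lengths are unchanged. All net forces vanish, except possibly the transverse forces on $S$. So we have an equilibrium exactly when
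\begin{equation}\label{closing}
\sum_{j\in J}e^{\mathrm i\theta_j}\mu_j'=0 .
\end{equation}
The left side lies in $W'$, on which the orthogonal projection to $W$ is injective. We may therefore project \eqref{closing} to $W$.

For the unperturbed loads, $\theta=0$ is a solution by \eqref{balance}, and the derivative there has image $\mathrm iW=W$. By the implicit function theorem, the solutions of \eqref{closing} contain a manifold near $0$ of dimension $|J|-\dim_\R W=2$.

A rigid motion between two of these configurations fixes two points of the axis, so it is a common rotation about the axis. Each orbit thus meets the manifold within a line parallel to $(1,\dots,1)$. Hence there is a continuum of critical orbits. This proves Theorem \ref{NEC}.

\section{Proofs of the main theorems}
\subsection{Proof of Theorem \ref{MAIN}}
Since $T_j\le T_d$ for $j\le d$, condition \eqref{tough} and Theorem \ref{RANK} give the rank inequality in all these dimensions. So Proposition \ref{HESS} applies. Statement c) follows by taking $g=0$ and using Lemma \ref{open}. That lemma also gives openness in a) and b).

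For density, take an ensemble $f$ and a neighborhood of it. In b), the target $\bar r$ is given. In a), choose $\bar r$ with algebraically independent entries, sufficiently close to the zeros of $f$. Smooth functions are dense in the Whitney $C^1$-topology \cite[Ch.~2]{Hir}. After a correction by small bump functions, we thus find a $C^\infty$ ensemble $g\in\F_{\bar r}$ in the neighborhood.

By a partition of unity, choose smooth $\chi_e>0$ so that, with $h_e=\chi_eg_e$, the ensemble $(g_e+s_eh_e)$ stays in the neighborhood for all $s\in(-1,1)^E$. By Proposition \ref{HESS}, almost every such $s$ gives an equivariant Morse function.

It remains to prove optimality. We use two counts for body-bar graphs; the first is the easy half of Tay's theorem \cite{Tay}.
\begin{itemize}
\item[i)] Suppose that the bodies are divided into $k$ groups, with $m$ bars between different groups. Moving each group rigidly gives $\dim\ker R\ge t_dk-m$ at generic $p$.
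\item[ii)] Any $S\subsetneq V$ yields such a division with $k=c(G-S)$ and $m\le|S|$. Assign each body to the component containing its remaining vertices, or arbitrarily if none remain. Every bar between different groups has an end in $S$, and bars are disjoint.
\end{itemize}
Put $t=t_d$. Take $n+t$ sufficiently large bodies, joined by $tn$ bars in the pattern of $K_{t,n}$. By i), this graph is flexible. By \eqref{flex}, it is not generically Morse.

Put $\alpha=tn/(n+t-1)$. The ratio $ab/(a+b-1)$ is nondecreasing in $a,b\ge1$. So any $j\ge1$ bodies span at most $\alpha(j-1)$ bars, and any division into $k$ groups has at least $\alpha(k-1)$ bars between groups. By ii), $c(G-S)\le1+|S|/\alpha$ for all $S$. Since $\alpha\to t_d$ as $n\to\infty$, the proof is complete.

\subsection{Proof of Theorem \ref{EXACT}}
1) Suppose that the stated inequalities hold. Then every sub-$3$-tree is light, and Proposition \ref{TREE} gives the rank inequality in dimension $3$. For $d=3$, Proposition \ref{HESS} needs nothing more. Statements a)--c) follow as above.

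Conversely, let $G$ be generically Morse. A sub-$3$-tree is connected, so it is light by Theorem \ref{NEC}. Hence the rank inequality holds. Given any $S\subsetneq V$ with $|S|\ge2$, place $S$ generically on a generic line, and place the other vertices generically. Then $\td(p)=3N-2(|S|-2)$. The rigid motions and the rotations of the components about the line give $\dim\ker R\ge5+c(G-S)$. Therefore
\[
6\ge\Delta(G,p)\ge c(G-S)-2|S|+9,
\]
which is the stated inequality.

2) Sufficiency is Theorem \ref{MAIN}. If \eqref{tough} fails, then i) and ii) give $\dim\ker R\ge6\,c(G-S)-|S|>6$. So $G$ is flexible, and \eqref{flex} applies.

\section*{Appendix}
We prove Lemma \ref{degree} by induction on $N$. Since $T_d\ge t_d$, the function $\beta$ is superadditive over disjoint unions. So we may assume that $G$ is connected. For $0\le j\le d$ we have
\begin{equation}\label{clique}
d(j+1)-\binom{j+1}{2}=t_d-\binom{d-j}{2}\le t_d .
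\end{equation}
This settles complete graphs. Let $G$ be incomplete.

Suppose that $S_0\subsetneq X\subsetneq V$, and that no edge joins $X\setminus S_0$ to $V\setminus X$. Let $c_0$ be the number of components of $G[X\setminus S_0]$, and let $e(X)$ be the number of edges meeting $X$. Then $\beta(G)\ge\beta(G-X)+T_dc_0-|S_0|$. So the induction closes if
\begin{equation}\label{reduce}
d|X|-e(X)\le T_dc_0-|S_0| .
\end{equation}
For $d=3$ this also suffices when $X=V$, since $T_3=t_3$.
\vspace{3pt}

\noindent{\it 1. Removing a closed neighborhood.} Let $v$ have minimum degree $j$, and let $X$ consist of $v$ and its neighbors. Then $X\ne V$. Let $S_0$ be the set of vertices of $X$ with a neighbor outside $X$. Thus $c_0=1$ and $|S_0|\le j$. Let $\kappa$ be the number of nonadjacent pairs in $X$, and $o$ the number of edges leaving $X$. Then
\[
o=2\kappa+\sum_{u\in X}(\deg u-j)\ge2\kappa,\qquad o\ge|S_0|,
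\]
and $e(X)=\binom{j+1}{2}+o-\kappa$. By \eqref{clique}, inequality \eqref{reduce} holds if
\begin{equation}\label{need}
|S_0|-(o-\kappa)\le T_d-t_d .
\end{equation}
Since $o-\kappa\ge o/2\ge|S_0|/2$, the left side is at most $\lfloor d/2\rfloor$. This proves the lemma for $d\ne3$.
\vspace{3pt}

\noindent{\it 2. The case $d=3$.} Now \eqref{need} reads $o-\kappa\ge|S_0|$. It holds if $\kappa=0$, and hence if $j\le1$.

Let $j=2$. If $G$ is not a cycle, choose $v$ with a neighbor of degree $3$. Then either $\kappa=0$ or $o-\kappa\ge2$. If $G$ is a cycle, then $N\ge4$. Deleting $\lfloor N/2\rfloor$ pairwise nonadjacent vertices gives $\beta(G)\ge5\lfloor N/2\rfloor\ge2N=3N-|E|$.

Let $j=3$, so that $G$ is cubic. If some $v$ lies in no triangle, then $o-\kappa=3$. So assume that every vertex lies in a triangle.

Suppose that two triangles $avw$ and $bvw$ share an edge. Since $G\ne K_4$, the vertices $a,b$ are nonadjacent. Let $a',b'$ be their third neighbors. Take $S_0=\{v,w,a',b'\}$ and $X=S_0\cup\{a,b\}$, so that $c_0=2$. If $a'\ne b'$, then $|X|=6$ and $e(X)\ge10$. If $a'=b'$, then $|X|=5$ and $e(X)=8$. In both cases \eqref{reduce} holds.

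Otherwise the triangles partition $V$, and the other $N/2$ edges form a perfect matching. Contracting the triangles gives a cubic multigraph. Orient it with all in-degrees at most $2$, by joining an auxiliary vertex to all its vertices and following an Euler tour. Let $S$ be the set of heads of the matching edges in $G$. Every triangle keeps a vertex, so $c(G-S)=N/3$. Hence $\beta(G)\ge2N-N/2=3N-|E|$.

\end{document}
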